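# A Short Proof of the Corrected Limit Theorem for the Noise Density Estimator in CHARN Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ngatchou-Wandji, Ltaifa, Njamen Njomen and Shen state that the residual kernel estimator of the noise density in a parametric $k$-dimensional CHARN model is uniformly consistent, asymptotically unbiased and asymptotically normal. We show that this theorem needs two corrections: a moment condition involving the inverse volatility, automatic when the latter is bounded, and the usual bias term in the normal limit. We prove the corrected theorem by a short martingale argument. It covers noise independent of the past, root-$n$ parameter estimators, compactly supported kernels of bounded variation, and all bandwidths with $a_n\to0$ and $n^{1/2}a_n^k\to\infty$. The proof uses no derivative of the kernel, no mixing or ergodicity, and no theorem on empirical processes.

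**Keywords:** CHARN model; residuals; kernel density estimator; martingale

## 1. Introduction

Conditional heteroscedastic autoregressive nonlinear (CHARN) models let both the mean and the volatility of a time series depend on its past [1]. Their parametric form is

$$X_t=M(\theta_0;Y_t)+\Sigma(\theta_0;Y_t)\varepsilon_t,\qquad Y_t=(X_{t-1}^\top,\dots,X_{t-p}^\top)^\top,\qquad t\in\mathbb Z, \tag{1}$$

where $(X_t)$ is stationary in $\mathbb R^k$ and $\theta_0\in\Theta\subset\mathbb R^q$. The $\varepsilon_t$ are i.i.d. and standardized. Their density $f$ is positive, with bounded continuous derivatives of orders one and two. We assume that $\varepsilon_t$ is independent of $(X_s)_{s<t}$. This is the usual convention, used in [3], and it is how we read the word "uncorrelated" in [2].

Given an estimator $\tilde\theta_n$, a kernel $K$ and a bandwidth $a=a_n\to0$, put $N=na^k$ and

$$\varepsilon_t(\theta)=\Sigma^{-1}(\theta;Y_t)[X_t-M(\theta;Y_t)],\qquad \tilde f_n(x)=\frac1N\sum_{t=1}^nK\Big(\frac{x-\varepsilon_t(\tilde\theta_n)}a\Big).$$

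Let $f_n$ be the same estimator computed from the true noise, and let $\bar f_n=\mathbb Ef_n$.

The main theorem of Ngatchou-Wandji et al. [2, Propositions 2–6] asserts that $\tilde f_n$ is uniformly consistent, asymptotically unbiased, and asymptotically normal around $f$. It is false as printed, and we make two corrections.

* We add a moment condition involving $\Sigma^{-1}$, called (H4) below. Without it, all three assertions can fail.
* We center the normal limit at $\bar f_n$. Centering at $f$ is valid when $na^{k+4}\to0$, and in general only then.

The bandwidth condition (A5) of [2] must also be understood as $n^{1/2}a^k\to\infty$. If it is taken as $(na^k)^{1/2}\to\infty$, it does not imply $N/\log n\to\infty$, contrary to Remark 2 of [2], and all three assertions again fail.

Under assumptions (H1)–(H4) of Section 3, we prove:

1. uniform consistency, if $N/\log n\to\infty$;
2. $\mathbb E\sup_x|\tilde f_n(x)-f(x)|\to0$, and hence asymptotic unbiasedness, if $n^{1/2}a^k\to\infty$;
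3. joint asymptotic normality around $\bar f_n$, if $N\to\infty$ and $na^2\to\infty$.

The second bandwidth condition implies the other two, so these results contain the whole corrected theorem.

Section 2 discusses earlier work and proves two elementary tools. Section 3 proves the theorem. Section 4 is a brief supplement on nonparametric residuals, Section 5 gives the counterexamples, and Section 6 concludes. The two classical results that we quote are stated in Appendix A.

## 2. On Density Estimation from Residuals

### 2.1. Earlier Work

Residual kernel estimators in scalar nonlinear autoregressions were studied by Liebscher [4] and by Müller, Schick and Wefelmeyer [5]. Ref. [3] treats uniform consistency in scalar heteroscedastic models. Hilgert and Portier [6] apply martingale methods to a recursive estimator in homoscedastic models. The closest work to ours is that of Kato [7]. For scalar homoscedastic models, he replaces the customary Taylor expansion of $K$ by empirical process theory, and obtains uniform rates and pointwise normality.

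Ref. [2] expands $K$, observes that each term tends to zero for fixed $t$, and invokes Cesàro's theorem. That step is invalid because the terms depend on $n$ as well as on $t$. The same reasoning would give $f_n(x)\to0$, since $a^{-k}K((x-\varepsilon_t)/a)\to0$ almost surely for each $t$. See [8] for other limitations of stochastic Cesàro arguments. We know of no earlier complete proof for model (1).

Our ingredients are classical. The splitting of a residual sum into a martingale and its compensator is standard for residual empirical processes; see Koul and Ossiander [9]. Lemma 1 below combines an exponential supermartingale, as in Freedman [10], with dyadic chaining. It is an elementary instance of the kind of inequality developed by van de Geer [11].

The simplification is that the residuals at two parameter values are exact affine images of each other. This gives both the compensator and an $L^1$ bound on the oscillation of the summands, with no expansion in $\theta$. The same two estimates then serve for all three assertions.

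### 2.2. A Property of the Kernel

Throughout, $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the associated operator norm. The letter $C$ denotes constants independent of $n$, and $\operatorname{osc}_Q\varphi=\sup_Q\varphi-\inf_Q\varphi$. All given functions are Borel, and measures are completed so that the suprema below are measurable.

We say that $K$ has *bounded variation* if $K=H_1-H_2$, where $H_1,H_2$ are bounded and nondecreasing in each coordinate. This covers compactly supported kernels that are Lipschitz or have finite Hardy–Krause variation.

Let such a $K$ have compact support, and let $\omega(y,s)$ be its oscillation on $\{y':|y'-y|\le s\}$. Then

$$\int\omega(y,s)\,dy\le C(s+s^k),\qquad s>0. \tag{2}$$

For $s>1$, this holds because $K$ is bounded and has compact support. For $s\le1$, put $H=H_1+H_2$ and $e=(1,\dots,1)^\top$. There is a fixed cube $Q_K$ such that

$$\omega(y,s)\le \mathbf 1_{Q_K}(y)\,[H(y+se)-H(y-se)]. \tag{3}$$

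The right side has integral $O(s)$, because the symmetric difference of $Q_K+se$ and $Q_K-se$ has volume $O(s)$.

### 2.3. A Maximal Inequality

Write $\mathbb E_{t-1}$ for expectation given $(X_s)_{s<t}$, that is, for integration over $\varepsilon_t$. Sums over $t$ run from $1$ to $n$.

Let $U\subset\mathbb R^d$ be a compact box. Halving all its sides $j$ times gives $2^{jd}$ *cells of level $j$*. Let $\xi_t(u)$ be a function of $(u,Y_t,\varepsilon_t)$ with values in $[0,\kappa]$, and put

$$Z(u)=\sum_t[\xi_t(u)-\mathbb E_{t-1}\xi_t(u)].$$

**Lemma 1.** *Let $V$ be a random variable and $v\ge2$ a number with $\mathbb EV\le v$. Suppose that*

$$\sum_t\mathbb E_{t-1}\operatorname{osc}_Q\xi_t\le2^{-j}V$$

*for every $j\ge0$ and every cell $Q$ of level $j$. Then, with $C$ depending only on $d$ and $\kappa$:*

*(a) $\mathbb E\operatorname{osc}_UZ\le C\sqrt v$.*

*(b) If also $\sum_t\mathbb E_{t-1}\xi_t(u)\le w$ for a constant $w$ and all $u$, then $\mathbb E\sup_U|Z|\le C(\sqrt{w\log v}+\log v)$.*

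**Proof.** We may take $\kappa=1$. For an adapted sequence with $|\zeta_t|\le1$, put $D(\zeta)=\sum_t(\zeta_t-\mathbb E_{t-1}\zeta_t)$. Since $\exp(y)\le1+y+y^2$ on $[-1,1]$, successive conditioning gives

$$\mathbb E\exp\Big(\pm\lambda D(\zeta)-\lambda^2\sum_t\mathbb E_{t-1}|\zeta_t|\Big)\le1,\qquad0<\lambda\le1.$$

Consider $m$ such sequences, each satisfying $\sum_t\mathbb E_{t-1}|\zeta_t|\le W$, where $W$ may be random. Summing over the sequences and signs, and using Jensen's inequality, we get $\mathbb E\max|D(\zeta)|\le\lambda\mathbb EW+\lambda^{-1}\log2m$. Optimizing over $\lambda\le1$ yields

$$\mathbb E\max|D(\zeta)|\le2\sqrt{\mathbb EW\log2m}+2\log2m. \tag{4}$$

Let $J=\lceil\log_2v\rceil$. For each $u$, choose nested cells of levels $0,\dots,J$ containing it, with centers $u_0,\dots,u_J$. If $Q$ is the last cell, then

$$|Z(u)-Z(u_J)|\le D(\operatorname{osc}_Q\xi)+2^{1-J}V.$$

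Since $2^{-J}\mathbb EV\le1$, (4) gives $\mathbb E\sup_u|Z(u)-Z(u_J)|\le CJ$. Part (b) follows by applying (4) to the $2^{Jd}$ centers.

For (a), apply (4) to the $2^{jd}$ increments $Z(u_j)-Z(u_{j-1})$, with $W=2^{1-j}V$:

$$\mathbb E\sup_u|Z(u)-Z(u_0)|\le CJ+C\sum_{j=1}^J\big(\sqrt{j2^{-j}v}+j\big)\le C\sqrt v.\qquad\square$$

## 3. The Semi-Parametric Case

### 3.1. The Assumptions and the Residuals

**(H1)** The matrices $\Sigma(\theta;z)$ are invertible. On a cube $\{|\theta-\theta_0|\le r_0\}\subset\Theta$, with $0<r_0\le1$, the functions $M$, $\Sigma$ and $\Sigma^{-1}$ are Lipschitz in $\theta$ with constant $\gamma(z)$, where $\mathbb E\gamma^2(Y_0)<\infty$.

**(H2)** $\mathbb E|\tilde\theta_n-\theta_0|^2=O(1/n)$.

**(H3)** $K$ is an even probability density with compact support and bounded variation, and $a\to0$.

**(H4)** $\mathbb E\big[\gamma^2(Y_0)\,\|\Sigma^{-1}(\theta_0;Y_0)\|^2\big]<\infty$.

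**Remark 1.** Conditions (H1)–(H3) follow from (A1)–(A5) of [2], and its condition (A6) on the gradient of $K$ is not needed. The added condition (H4) follows from (H1) whenever $\Sigma^{-1}(\theta_0;\cdot)$ is bounded. This includes homoscedastic models and ARCH models with a positive intercept.

We take $n$ so large that $a\le1$ and $|ay|\le1$ on the support of $K$. Put

$$\Gamma_t=1+\gamma(Y_t)\big(1+\|\Sigma^{-1}(\theta_0;Y_t)\|\big),\qquad \tau(s)=\sup\{f(y):|y|\ge s/2-1\}.$$

Then $\mathbb E\Gamma_0^2<\infty$. The function $\tau$ is bounded and decreases to zero, because $f$ is Lipschitz and integrable.

For a radius $0<r\le r_0$, to be chosen later, define

$$B=\{\theta:|\theta-\theta_0|\le r\},\qquad I_t=\mathbf 1\{r\Gamma_t\le1/2\},\qquad \xi_t(x,\theta)=I_t\,K\Big(\frac{x-\varepsilon_t(\theta)}a\Big).$$

Let $S=\sum_t\xi_t$ and $Z=S-\sum_t\mathbb E_{t-1}\xi_t$.

**Lemma 2.** *Under (H1) and (H3), the following bounds hold with $C$ independent of $r$.*

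*(a) For $x\in\mathbb R^k$ and $\theta\in B$,*

$$|a^{-k}\mathbb E_{t-1}\xi_t(x,\theta)-\bar f_n(x)|\le C\min\{r\Gamma_t(1+|x|),\ \tau(|x|)\}. \tag{5}$$

*(b) Let $L\ge1$, let $Q\subset[-L,L]^k\times B$ have diameter at most $\delta$, and put $h=L\Gamma_t\delta$. Then*

$$\mathbb E_{t-1}\operatorname{osc}_Q\xi_t\le C(a^{k-1}h+h^2). \tag{6}$$

**Proof.** If $I_t=0$, then $\xi_t=0$ and $r\Gamma_t>1/2$. Both bounds follow, since $\bar f_n(x)\le\tau(|x|)$.

Suppose that $I_t=1$, and omit $Y_t$ from the notation. For $\theta,\theta'\in B$, the definition of the residuals gives

$$\varepsilon_t(\theta')=A\varepsilon_t(\theta)+b,\qquad \max\{\|A-\mathrm{Id}\|,|b|\}\le\Gamma_t|\theta-\theta'|. \tag{7}$$

Indeed, $A-\mathrm{Id}=\Sigma^{-1}(\theta')[\Sigma(\theta)-\Sigma(\theta')]$ and $b=\Sigma^{-1}(\theta')[M(\theta)-M(\theta')]$, while $\|\Sigma^{-1}(\theta')\|\le\|\Sigma^{-1}(\theta_0)\|+1$.

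(a) Take $\theta'=\theta_0$ in (7). Given the past, $\varepsilon_t(\theta)$ has density

$$g(y)=|\det A|\,f(Ay+b),\qquad \max\{\|A-\mathrm{Id}\|,|b|\}\le r\Gamma_t\le1/2.$$

Thus $g\le C$ and $|g(y)-f(y)|\le Cr\Gamma_t(1+|y|)$. Also $|Ay+b|\ge(|y|-1)/2$, so $f(y)+g(y)\le C\tau(|x|)$ whenever $|y-x|\le1$. The left side of (5) equals $|\int K(y)(g-f)(x-ay)\,dy|$, and (5) follows.

(b) If the oscillation is nonzero, then $|\varepsilon_t(\theta')|\le L+1$ at some point $(x',\theta')$ of $Q$. By (7), the values of $x-\varepsilon_t(\theta)$ on $Q$ then lie within $4h$ of the value at that point, hence within $8h$ of each other. So, for any fixed $(x,\theta)\in Q$,

$$\operatorname{osc}_Q\xi_t\le\omega\Big(\frac{x-\varepsilon_t(\theta)}a,\frac{8h}a\Big).$$

By (2) and $g\le C$, the conditional expectation is at most $C(a^{k-1}h+h^k)$. This proves (6) when $k=1$ or $h\le1$. When $h>1$, (6) holds because $K$ is bounded. $\square$

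The indicators $I_t$ are harmless. Take $r=R/\sqrt n$ with $R$ fixed, and let

$$G_n=\{\tilde\theta_n\in B,\ I_1=\dots=I_n=1\}.$$

On $G_n$ we have $\tilde f_n=S(\cdot,\tilde\theta_n)/N$ and $f_n=S(\cdot,\theta_0)/N$. Since $\mathbb E\Gamma_0^2<\infty$, we have $n\mathbb P(\Gamma_0>\sqrt n/(2R))\to0$. Together with (H2), this gives

$$\lim_{R\to\infty}\limsup_{n\to\infty}\mathbb P(G_n^c)=0. \tag{8}$$

### 3.2. The Limit Behavior of the Estimator

#### 3.2.1. Uniform Consistency

**Proposition 1.** *Under (H1)–(H4), if $N/\log n\to\infty$, then $\sup_x|\tilde f_n(x)-f(x)|\to0$ in probability.*

**Proof.** By (8), it suffices to show that, for any sequence $r=r_n\to0$,

$$\mathbb E\Delta_n\to0,\qquad\text{where }\ \Delta_n=\sup_{x\in\mathbb R^k,\ \theta\in B}|S(x,\theta)/N-f(x)|. \tag{9}$$

First take $U=[-n,n]^k\times B$. By (5) and (6), Lemma 1(b) applies with $V=Cn^4\sum_t\Gamma_t^2$, $v=Cn^5$ and $w=CN$. Hence

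$$\mathbb E\sup_U|Z|\le C\big(\sqrt{N\log n}+\log n\big)=o(N).$$

Use the first bound in (5) for $|x|\le r^{-1/2}$ and the second elsewhere. Since $|\bar f_n-f|\le Ca$, we obtain

$$\mathbb E\sup_U|(S-Z)/N-f|\le C\big(\sqrt r+\tau(r^{-1/2})+a\big)\to0.$$

Finally, if $|x|>n$ and $\xi_t(x,\theta)\ne0$, then (7) gives $|\varepsilon_t|\ge n/2-1$. These $x$ contribute to $\mathbb E\Delta_n$ at most

$$CN^{-1}n\,\mathbb P(|\varepsilon_0|\ge n/2-1)+\tau(n),$$

which tends to zero by Markov's inequality. $\square$

#### 3.2.2. The Bias

**Proposition 2.** *Under (H1)–(H4), if $n^{1/2}a^k\to\infty$, then $\mathbb E\sup_x|\tilde f_n(x)-f(x)|\to0$. In particular, $\mathbb E\tilde f_n\to f$ uniformly.*

**Proof.** Take $r=n^{-1/4}$. Since $K$ and $f$ are bounded,

$$\sup_x|\tilde f_n(x)-f(x)|\le\Delta_n+Ca^{-k}\Big[\mathbf 1\{\tilde\theta_n\notin B\}+\frac1n\sum_t(1-I_t)\Big].$$

By Markov's inequality, the bracket has expectation at most $C(n^{-1}r^{-2}+r^2)=O(n^{-1/2})$. Now apply (9). $\square$

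#### 3.2.3. The Normal Limit

**Proposition 3.** *Under (H1)–(H4), let $N\to\infty$ and $na^2\to\infty$. Then, for each $x$,*

$$\sqrt N\,[\tilde f_n(x)-f_n(x)]=O_P\big((na^2)^{-1/4}+N^{-1/2}+a^{k/2}\big)=o_P(1). \tag{10}$$

*For distinct points $x_1,\dots,x_\ell$,*

$$\bigg(\frac{\sqrt N\,[\tilde f_n(x_i)-\bar f_n(x_i)]}{(f(x_i)\int K^2)^{1/2}}\bigg)_{1\le i\le\ell}\Longrightarrow\mathcal N(0,\mathrm{Id}_\ell). \tag{11}$$

*If also $na^{k+4}\to0$, then $\bar f_n$ may be replaced by $f$. In that case the interval with endpoints*

$$\tilde f_n(x)\pm z_{1-\alpha/2}\Big(N^{-1}\tilde f_n(x)\int K^2\Big)^{1/2}$$

*covers $f(x)$ with probability tending to $1-\alpha$. Here $0<\alpha<1$, and $z_{1-\alpha/2}$ is the standard normal quantile.*

**Proof.** Fix $x$ and $R$, and take $r=R/\sqrt n$. Constants may now depend on $x$ and $R$. By (6), Lemma 1(a) applies to $\xi_t(x,\cdot)$ on $U=B$, with

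$$V=C\sum_t\Big(\frac{a^{k-1}\Gamma_t}{\sqrt n}+\frac{\Gamma_t^2}n\Big),\qquad v=C(\sqrt n\,a^{k-1}+1).$$

Adding the bound (5) for the compensator gives

$$\mathbb E\sup_{\theta\in B}|S(x,\theta)-S(x,\theta_0)|\le C(\sqrt n\,a^{k-1}+1)^{1/2}+CN/\sqrt n.$$

Division by $\sqrt N$, together with (8), proves (10).

The vector with coordinates $\sqrt N[f_n(x_i)-\bar f_n(x_i)]$ is a sum of independent centered vectors bounded by $C/\sqrt N$. The functions $K((x_i-\cdot)/a)$ eventually have disjoint supports, so its covariance tends to $\operatorname{diag}(f(x_i)\int K^2)$. Theorem A1 and (10) give (11).

Since $K$ is even, Taylor's formula for $f$ gives

$$\bar f_n(x)-f(x)=\tfrac12a^2\chi(x)+o(a^2),\qquad \chi(x)=\int y^\top\nabla^2f(x)\,y\,K(y)\,dy. \tag{12}$$

This is $o(N^{-1/2})$ when $na^{k+4}\to0$. The coverage statement follows from Slutsky's lemma. $\square$

**Remark 2.** By (11) and (12), at a point where $\chi(x)\ne0$, centering at $f$ is valid if and only if $na^{k+4}\to0$. The origin is such a point for Gaussian noise. Thus Propositions 4–6 of [2] already fail for $k=1$ and $a=n^{-1/5}$.

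## 4. The Nonparametric Case

Propositions 7 and 8 of [2] assume only that the fitted mean and volatility converge at each fixed time. Section 5.2 shows that this is insufficient. The following replacement imposes a rate on the residuals. Let $\hat f_n$ be the kernel estimator built from arbitrary residuals $\hat\varepsilon_1,\dots,\hat\varepsilon_n$.

**Proposition 4.** *Under (H3), let $N/\log n\to\infty$. Suppose that, for every $s>0$,*

$$\rho_n(s)=N^{-1}\#\{t\le n:|\hat\varepsilon_t-\varepsilon_t|>sa\}\to0$$

*in probability (respectively, in mean). Then $\sup_x|\hat f_n(x)-f(x)|\to0$ in the same sense.*

**Proof.** For $0<s\le1$, let $K_s$ be the right side of (3) plus $s\mathbf 1_{Q_K}$. Sums and products preserve bounded variation, so $K_s$ has bounded variation. Also $0<\int K_s\le Cs$, and

$$|\hat f_n(x)-f_n(x)|\le\frac1N\sum_tK_s\Big(\frac{x-\varepsilon_t}a\Big)+C\rho_n(s).$$

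The proof of (9) did not use evenness. Apply it to the model $M=0$, $\Sigma=\mathrm{Id}$, with the kernels $K$ and $K_s/\int K_s$. It shows that $\mathbb E\sup|f_n-f|\to0$, and that the supremum of the first term on the right has expectation at most $Cs+o(1)$. Let $n\to\infty$ and then $s\to0$. $\square$

## 5. Counterexamples

In both examples, $\theta_0=0$, the noise is standard Gaussian, and $K$ is the indicator of $(-1/2,1/2)^k$. The gradient of this kernel vanishes wherever it exists, so (A4) and (A6) of [2] hold.

### 5.1. Dimension One: The Bandwidth

Take the location model $X_t=\theta+\varepsilon_t$, with $n^{-1}\le a\le n^{-3/4}$, and put

$$\nu(\theta)=\#\{t\le n:|X_t-\theta|<a/2\}.$$

Let $\tilde\theta_n$ be the smallest maximizer of $\nu$ among the points of $a\mathbb Z$ within $n^{-2/3}$ of the sample mean. Then (A1)–(A3) of [2] and (H4) hold, and $\tilde f_n(0)=\nu(\tilde\theta_n)/N$.

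Suppose that $\mathbb P(\nu(\theta)>c_n)\ge n^{-1/24}$ for all large $n$ and all $|\theta|\le n^{-1/4}$. With probability tending to one, the maximization includes a run of $\lceil n^{1/12}\rceil$ consecutive grid points in that range. There are at most $n$ such runs, so Theorem A2 gives

$$\mathbb P(\nu(\tilde\theta_n)\le c_n)\le o(1)+n(1-n^{-1/24})^{n^{1/12}}\to0.$$

In this range, $\nu(\theta)$ is binomial with mean $N[f(0)+O(n^{-1/4})]$. We make two choices.

* Let $a=\sqrt{\log n}/n$. Then $\mathbb P(\nu(\theta)=\lfloor N\rfloor+1)\ge\exp(-CN)=n^{-o(1)}$, so we may take $c_n=N$. Hence $\mathbb P(\tilde f_n(0)>1)\to1$, although $f(0)<1$. Thus $N\to\infty$ alone gives none of the three assertions.
* Let $a=n^{-3/4}$. The central limit theorem allows $c_n=Nf(0)$, so $\mathbb P(\tilde f_n(0)>f(0))\to1$. Thus $na^2\to\infty$ cannot be omitted from Proposition 3 when $k=1$. For $k\ge2$, it follows from $N\to\infty$.

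### 5.2. Dimension Two: The Moment Condition

Let $p=q=1$ and $a=n^{-1/5}$, so that $n^{1/2}a^2\to\infty$ and $na^6\to0$. With $\Phi$ the standard normal distribution function, put

$$\lambda(z)=\exp\exp\frac1{\Phi(z_1)},\qquad M(\theta;z)=\Big(\theta,\frac{\sin(\lambda(z)\theta)}{\lambda(z)}\Big)^{\top},\qquad \Sigma(\theta;z)=\operatorname{diag}\Big(1,\frac1{\lambda(z)}\Big).$$

The model is identifiable and satisfies (A1) and (A2) of [2] with constant $\gamma$. The process is stationary and ergodic, since $X_t$ is a function of $(\varepsilon_{t-1},\varepsilon_t)$. Writing $\lambda_t=\lambda(Y_t)$, we have

$$\varepsilon_t(\theta)=(\varepsilon_{t,1}-\theta,\ \varepsilon_{t,2}-\sin(\lambda_t\theta))^\top.$$

Let $m_n=n^{-1}\sum_tX_{t,1}$, and let $\tilde\theta_n$ maximize $\#\{t\le n:|\varepsilon_t(\theta)|<a/2\}$ over $[m_n,m_n+1/n]$. The count is lower semicontinuous, so we can choose the first rational maximizer in a fixed enumeration. This estimator satisfies (A3) of [2].

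The variables $U_t=\Phi(\varepsilon_{t-1,1})$ are independent and uniform. Define

$$T=\{t\le n:\ U_t\le1/(4\log n),\ |\varepsilon_{t,1}|<a/4,\ |\varepsilon_{t,2}|\le1\}.$$

With probability tending to one, the following three properties hold:

* $\#T\ge c\,na/\log n$ for a constant $c>0$, by Chebyshev's inequality for 1-dependent indicators;
* $U_1,\dots,U_n$ are at least $n^{-3}$ apart, by a union bound;
* $|m_n|+1/n<a/4$.

For $0<u\le1/(4\log n)$, both $\exp(1/u)$ and the absolute value of its derivative are at least $n^4$. So the $\lambda_t$ with $t\in T$, listed in increasing order, exceed $\exp(n)$ and have successive ratios at least $\exp(n)$.

We now use the classical nested interval argument for lacunary frequencies. Every interval of length at least $8/\lambda_t$ contains one of length $1/(n\lambda_t)$ on which $|\varepsilon_{t,2}-\sin(\lambda_t\theta)|\le1/n$. Starting from $[m_n,m_n+1/n]$, choose such intervals successively, in increasing order of $\lambda_t$. A point $\theta$ of the last interval satisfies $|\varepsilon_t(\theta)|<a/2$ for all $t\in T$. Hence, with probability tending to one,

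$$\tilde f_n(0)\ge\frac{\#T}{na^2}\ge\frac c{a\log n}\to\infty.$$

Thus Propositions 2–6 of [2] fail, and (H4) cannot simply be omitted. The fitted functions $M(\tilde\theta_n;\cdot)$ and $\Sigma$ satisfy (A7) of [2], so its Propositions 7 and 8 fail as well.

## 6. Conclusions

Under (H1)–(H4) and the stated bandwidth conditions, the consistency, asymptotic unbiasedness and asymptotic normality of $\tilde f_n$ all follow from the affine identity (7) and one elementary maximal inequality. Remark 2 and the counterexamples show that the theorem of [2] cannot hold without correction. We do not claim that (H4) is the weakest possible moment condition.

## Appendix A

Theorem A1 is used for the estimator based on the true noise. Theorem A2 is used only in Section 5.1.

**Theorem A1** (Lindeberg's theorem, bounded case). *For each $n$, let $W_{n,1},\dots,W_{n,n}$ be independent centered vectors in $\mathbb R^\ell$, bounded by constants $b_n\to0$. If the covariance of their sum tends to $\Lambda$, then the sum converges in distribution to $\mathcal N(0,\Lambda)$.*

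**Theorem A2** (Mallows [12]). *If $\nu_1,\dots,\nu_m$ are distinct coordinates of a multinomial vector, then for all real $c_1,\dots,c_m$,*

$$\mathbb P(\nu_1\le c_1,\dots,\nu_m\le c_m)\le\prod_{i=1}^m\mathbb P(\nu_i\le c_i).$$
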